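# Which Solution Does the CQ Algorithm Select? PSPACE-Completeness for Polyhedral Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution selected by projection algorithms for a consistent split feasibility problem with rational polyhedral data, the dimension being part of the input. We prove that approximating one coordinate of the limit of the CQ algorithm is PSPACE-complete. The hardness persists for alternating projections, Cimmino's method, the cyclic relaxation method, and the iteration of a W-mapping of half-space projections. For the viscosity algorithm of Gao, Liu, and Li with a constant anchor and weights $(n+2)^{-p}$, we find a sharp threshold: the limit is computable in polynomial time if $0<p\le1$, and approximating it is PSPACE-hard if $p>1$. These hardness results concern high relative accuracy. For stepsizes at most $1/\|A\|^2$, we compute the CQ limit within $\varepsilon$ times the initial distance to the solution set, in time polynomial in the input size and $1/\varepsilon$.

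## 1. Introduction

Let $C$ and $Q$ be closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$S=\{x\in C: Ax\in Q\}.\tag{1}$$
We always assume that $S\ne\varnothing$. In 2002, Byrne [2] proposed the CQ algorithm
$$x_{n+1}=Gx_n,\qquad G=P_C\left[I-\mu A^*(I-P_Q)A\right],\qquad 0<\mu<2/\|A\|^2.\tag{2}$$
Its iterates converge weakly to a point of $S$. In infinite dimension, norm convergence can fail even for $A=I$ [3]; see [4] for a recent analogue concerning the Douglas–Rachford method.

In 2018, Wang [5] obtained strong convergence for a related method by adding an anchor. In 2021, Gao, Liu, and Li [6] considered the viscosity scheme
$$\begin{aligned}y_n&=x_n-\tau_n\left[x_n-P_Cx_n+A^*(I-P_Q)Ax_n\right],\\ x_{n+1}&=\alpha_n\psi(x_n)+(1-\alpha_n)W_ny_n,\end{aligned}\tag{3}$$
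where $\psi$ is a contraction and $W_n$ is a W-mapping [7] generated by copies of $P_C$. Suppose that $\tau_n$ stays in a compact subinterval of $(0,2/(1+\|A\|^2))$, that $\alpha_n\to0$, and that $\sum\alpha_n=\infty$. They showed that $x_n$ then converges strongly to the point $x^*=P_S\psi(x^*)$. For a constant anchor $\psi\equiv u$, this point is $P_Su$.

A theorem of this kind improves the mode of convergence, and it also identifies the limit. In finite dimension only the second gain remains, and it raises a basic question: *which solution does (2) select when there is no viscosity term?* For linear equations the answer is $P_Sx_0$. For linear inequalities this is false in general, but one might hope for some other description that avoids running the iteration.

We show that no efficiently computable description exists unless P = PSPACE. For rational polyhedral data of unrestricted dimension, our results are as follows.

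1. Given a quantified Boolean formula, we construct in polynomial time a system of linear inequalities on which the last coordinate of the limit approximates the value of the formula. The free variables are written in the starting point. The same system works for all projection methods whose weights and control obey prescribed bounds (Theorem 1).
2. Approximating the limit of (2) is PSPACE-complete (Theorem 2). It is PSPACE-hard for Cimmino's method, for the cyclic relaxation method [8], and for W-mappings of half-space projections (Corollary 1).
3. For (3) with $\psi\equiv u$, constant $\tau_n$, and $\alpha_n=(n+2)^{-p}$, the limit is computable in polynomial time when $0<p\le1$, and approximating it is PSPACE-hard when $p>1$ (Theorem 3). Within this family of weights, the hypothesis $\sum\alpha_n=\infty$ of [6] thus marks the boundary of tractability.
4. For $\mu\le1/\|A\|^2$, the limit of (2) can be found within $\varepsilon\operatorname{dist}(x_0,S)$ in time polynomial in the input size and $1/\varepsilon$ (Theorem 4). By Theorem 2, $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ unless P = PSPACE.

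It has long been known that relaxation methods may need exponentially many steps [9]. This does not make their limit hard to find, as the case of equations shows. Baillon, Combettes, and Cominetti [10] ruled out a variational characterization of projection cycles, which is a question about inconsistent problems. Neumann [11] studied the computability of fixed points and convergence rates for general nonexpansive mappings.

The closest results known to us concern other algorithms. Predicting the behavior of the simplex method is PSPACE-complete for certain pivoting rules [12, 13]. Chatziafratis, Roughgarden, and Wang [14] encoded polynomial-space computations in the iterates of online gradient descent for support vector machines. Those algorithms take discontinuous decisions. The mapping $G$ is nonexpansive, so it cannot amplify a difference between two states. We know of no earlier hardness result for the limit of such a projection method.

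Our construction uses a narrow wedge as a slow clock. The other coordinates live on rapidly decreasing scales, and each records the running maximum of affine functions of the preceding ones. Several ingredients have classical antecedents. Gates are encoded by linear inequalities in [15], exponentially many changes along one parameter occur in parametric linear programming [16], and the running maximum is the one-sided play operator of hysteresis theory [17]. The estimate behind Theorem 4 is a discrete form of an error estimate for gradient flows [18].

Section 2 collects definitions and lemmas. Section 3 gives the construction and proves the main results.

## 2. Preliminaries

From now on, $H_1$ and $H_2$ are Euclidean spaces, and $C$ and $Q$ are given by finitely many linear inequalities. In complexity statements, these inequalities, the matrix $A$, the starting point, the anchor, and the stepsize are rational. Their total bit length is the *input size*, and "poly" denotes a quantity bounded by a fixed polynomial in it. We write $t^+=\max\{t,0\}$.

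**Definition 1.** The *limit problem* for an iterative method is the following. Given a consistent instance and a starting point, and promised that the last coordinate of the limit is at most $1/3$ or at least $2/3$, decide which case holds.

A quantified Boolean formula has the form
$$\Phi(\omega)=\mathsf Q_k\beta_k\cdots\mathsf Q_1\beta_1\ \varphi(\omega,\beta),\qquad \omega\in\{0,1\}^h,\tag{4}$$
where $k\ge1$, $h\ge0$, $\mathsf Q_i\in\{\exists,\forall\}$, and $\varphi$ is built from $\neg,\wedge,\vee$. We identify true with $1$ and false with $0$.

**Lemma 1** (see [19–22]).

1. *Evaluating (4) with $h=0$ is PSPACE-complete.*
2. *Convex quadratic programs with rational data can be solved exactly in polynomial time.*
3. *For a consistent rational system of linear inequalities, the distance from any point to the solution set is at most $2^{\rm poly}$ times the largest violation at that point.*

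**Lemma 2** (see [2, 23]). *Let $f(x)=\frac12\operatorname{dist}(Ax,Q)^2$. The mapping $G$ is nonexpansive, and*
$$\|Gx-z\|^2\le\|x-z\|^2-2\mu\left(2-\mu\|A\|^2\right)f(x),\qquad z\in S.\tag{5}$$
*Moreover, the inequality*
$$\|x'-v\|^2\le\|x-v\|^2-2\tau\left(f(x')-f(v)\right),\qquad v\in C,\tag{6}$$
*holds in each of the following cases:*

1. *$x'=Gx$ and $\tau=\mu\le1/\|A\|^2$;*
2. *$\tau>0$ and $x'$ minimizes $\tau f+\frac12\|\cdot-x\|^2$ over $C$.*

Our hard instances are consistent systems
$$\langle a_r,x\rangle\le b_r,\qquad 1\le\|a_r\|\le2,\qquad r=1,\dots,m,\tag{7}$$
in $\mathbb R^d$. Such a system is the SFP with $C=\mathbb R^d$, $Q=\{y:y\le b\}$, and the matrix $A$ with rows $a_r$. We put $\rho_r(x)=(\langle a_r,x\rangle-b_r)^+$ and denote by $P_r$ the projection onto the $r$th half-space.

**Definition 2.** Let $\kappa\ge2$ be an integer. A sequence $\{x_n\}$ is *$\kappa$-admissible* for (7) if
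$$x_{n+1}=x_n-\sum_r\lambda_{n,r}a_r,\qquad\lambda_{n,r}=\theta_{n,r}\,\rho_r(w_{n,r}),\tag{8}$$
where the weights $\theta_{n,r}$ and the points $w_{n,r}$ satisfy the following conditions.

- (A1) $0\le\theta_{n,r}\le\kappa$. For each $r$, any $\kappa$ consecutive indices $n$ include one with $\theta_{n,r}\ge1/\kappa$.
- (A2) Each $w_{n,r}$ equals $x_n-\sum_s\lambda'_sa_s$ for some numbers $\lambda'_s\in[0,\kappa\lambda_{n,s}]$, which may depend on $n$ and $r$.
- (A3) The sequence converges to a point of $S$, and all $x_n$ and $w_{n,r}$ lie within $\kappa\operatorname{dist}(x_0,S)$ of $x_0$.

**Lemma 3.** *The following sequences are $\kappa$-admissible.*

1. *Any sequence (8) with $w_{n,r}=x_n$ whose weights satisfy (A1) and $\|\sum_r\theta_{n,r}a_ra_r^T\|\le2-1/\kappa$.*
2. *The sequence $x_{n+1}=Wx_n$, where $0<\eta<1$, $\kappa\ge4\eta^{-m}$, and $W=U_1$ is the W-mapping defined by*
$$U_{m+1}=I,\qquad U_r=(1-\eta)I+\eta P_rU_{r+1}.$$

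*Proof.* In case 2, induction gives
$$U_{r+1}x=x-\sum_{s>r}\eta^{s-r}\rho_s(U_{s+1}x)\frac{a_s}{\|a_s\|^2},\qquad 0\le r\le m.$$
So (8), (A1), and (A2) hold with $w_{n,r}=U_{r+1}x_n$ and $\theta_{n,r}=\eta^r/\|a_r\|^2$.

In both cases, for $z\in S$ we have $\|w_{n,r}-z\|\le\|x_n-z\|$ and
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\frac1\kappa\sum_r\theta_{n,r}\rho_r(w_{n,r})^2.\tag{9}$$
In case 1, expand the square and use $\rho_r(x)\langle a_r,x-z\rangle\ge\rho_r(x)^2$ together with the norm bound. In case 2, apply successively the convexity of $\|\cdot\|^2$ and the inequality $\|P_rx-z\|^2\le\|x-z\|^2-\rho_r(x)^2/\|a_r\|^2$.

Taking $z=P_Sx_0$ gives the bound in (A3). By (9), $\theta_{n,r}\rho_r(w_{n,r})^2\to0$. Hence $\lambda_{n,r}\to0$, so $x_{n+1}-x_n\to0$ and $w_{n,r}-x_n\to0$. Condition (A1) now yields $\rho_r(x_n)\to0$. Thus $\{x_n\}$ has a cluster point in $S$, and (9) forces convergence to it. □

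We next introduce the idealized device that the algorithms will imitate.

**Definition 3.** A *network* with $N$ gates consists of sets $J_1,\dots,J_N$, where $J_i$ contains at most two affine forms in the variables $y_0,\dots,y_{i-1}$. A vector $y^0=(0,y_1^0,\dots,y_N^0)$ is an *initial state* if $\ell(y^0)\le y_i^0$ for all $i$ and all $\ell\in J_i$. Its *trajectory* $Y=(Y_0,\dots,Y_N)$ is defined for $t\ge0$ by $Y_0(t)=t$ and
$$Y_i(t)=\max\left(\{y_i^0\}\cup\{\ell(Y(t')):\ell\in J_i,\ 0\le t'\le t\}\right).\tag{10}$$

Let $c\ge2$ be an integer that bounds, for every form, the sum of the absolute values of the coefficients of its variables. By induction, $Y_i$ is nondecreasing and $c^i$-Lipschitz, and $Y_i(0)=y_i^0$.

**Lemma 4.** *From (4), one can construct in polynomial time a network with rational coefficients and initial states $y^0(\omega)$ such that, with $T=2^k$,*
$$Y_N(t)=\Phi(\omega)\qquad\text{for all }t\ge T.\tag{11}$$
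*Here $y_j^0(\omega)=\omega_j$ for $1\le j\le h$, and the other entries of $y^0(\omega)$ do not depend on $\omega$.*

*Proof.* We first write a program whose values, called signals, are functions of $t\ge0$. It starts from $t$ and the constants $\omega_j$, and it uses three operations:

- an affine combination of two signals with dyadic rational constants;
- the maximum of two signals;
- the running maximum $F^\uparrow(t)=\max_{0\le t'\le t}F(t')$.

Minima and absolute values are obtained from these. Maxima and running maxima preserve Lipschitz bounds.

Put $D_{k+1}=t$ and $D_i=\min\{D_{i+1},2^i-D_{i+1}\}$ for $i=k,\dots,0$. These signals are $1$-Lipschitz, and $D_i(t)=\operatorname{dist}(t,2^i\mathbb Z)$ on $[0,T]$. Next put $Z_k=t-1$ and, for $i=k,\dots,1$,
$$\beta_i=\min\{1,(Z_i-2^{i-1}+1)^+\},\qquad Z_{i-1}=Z_i-2^{i-1}\beta_i.$$
At an integer $t\in[1,T]$, the values $\beta_i(t)$ are the binary digits of $t-1=\sum_i2^{i-1}\beta_i(t)$.

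Evaluate $\varphi$ on the signals $\min\{\omega_j,t\}$ and $\beta_i$, interpreting $\neg F$ as $1-F$, $\wedge$ as minimum, and $\vee$ as maximum. The result $F_0$ takes values in $[0,1]$ and is $L_0$-Lipschitz, where $L_i=5^i2^{k^2}$.

If $\mathsf Q_i=\exists$, define
$$F_i=\left[F_{i-1}+2^{-i}(t+D_i)-(L_{i-1}+1)D_{i-1}\right]^\uparrow-2^{-i}t.\tag{12}$$
If $\mathsf Q_i=\forall$, use (12) with $F_{i-1}$ and $F_i$ replaced by $1-F_{i-1}$ and $1-F_i$. Inductively, $F_i$ has Lipschitz constant at most $2L_{i-1}+3\le L_i$, and $F_i(0)=F_0(0)\in[0,1]$.

We claim that, for $t\in2^i\mathbb Z\cap(0,T]$,
$$F_i(t)=\mathsf Q_i\beta_i\cdots\mathsf Q_1\beta_1\ \varphi(\omega,\beta),\tag{13}$$
where $\beta_{i+1},\dots,\beta_k$ are the leading digits of $t-1$. This is clear for $i=0$. Suppose it holds for $i-1$. By symmetry we may assume that $\mathsf Q_i=\exists$.

The function $g(t')=F_{i-1}(t')+2^{-i}(t'+D_i(t'))$ is $(L_{i-1}+1)$-Lipschitz. Each $t'\in[0,t]$ has a nearest point of $2^{i-1}\mathbb Z$ in $[0,t]$. Hence the running maximum in (12), evaluated at $t$, equals the maximum of $g$ over $2^{i-1}\mathbb Z\cap[0,t]$. At the last two points of this grid,
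$$g(t)=F_{i-1}(t)+2^{-i}t,\qquad g(t-2^{i-1})=F_{i-1}(t-2^{i-1})+2^{-i}t.$$
At an earlier grid point $t'$, we have $t'+D_i(t')\le t-2^i$ and $F_{i-1}(t')\le1$, so $g(t')\le2^{-i}t\le g(t)$. Therefore
$$F_i(t)=\max\{F_{i-1}(t),F_{i-1}(t-2^{i-1})\}.$$
These two times correspond to $\beta_i=1$ and $\beta_i=0$ with the same leading digits, which proves (13).

In particular, $F_k(T)=\Phi(\omega)$. Since $F_k$ is $L_k$-Lipschitz, the final signal
$$F_*=\left[(F_k-L_k|t-T|)^+\right]^\uparrow$$
equals $\Phi(\omega)$ for all $t\ge T$.

It remains to convert the program into a network. The program has polynomially many operations and constants of polynomial bit length. So we can compute an integer $V$ of polynomial bit length that bounds the Lipschitz constants of all its signals.

For $1\le j\le h$, take $J_j=\varnothing$ and $y_j^0=\omega_j$. We then represent each signal, in order, as an affine form in the variables created so far.

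- For an affine combination, combine the corresponding forms.
- For $F^\uparrow$, create a gate with $J_i=\{F\}$ and $y_i^0=F(0)$. The signal is $y_i$.
- For $\max\{F,F'\}$, create a gate with $J_i=\{F+Vy_0,F'+Vy_0\}$ and $y_i^0=\max\{F(0),F'(0)\}$. Both forms are nondecreasing along the trajectory, so the signal is $y_i-Vy_0$.

All coefficients have polynomial bit length, and the last gate carries $F_*$. Finally, $\omega_j$ enters only through $\min\{\omega_j,t\}$, which vanishes at $t=0$. Hence the initial values of the gates with $i>h$ do not depend on $\omega$. □

The last lemma shows that a variable which is only pushed upward tracks a running maximum.

**Lemma 5.** *Let $\gamma>0$, let $\kappa\ge2$ be an integer, and let $J$ have at most two elements. Let $q(n)$ and $g_\ell(n)$, for $\ell\in J$ and $0\le n\le n^*$, be real numbers with $g_\ell(0)\le q(0)$. Suppose that, for $n<n^*$, we have $|g_\ell(n+1)-g_\ell(n)|\le\gamma$ and*
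$$\Delta(n):=q(n+1)-q(n)=\sum_{\ell\in J}\theta_{n,\ell}\left(g_\ell(n)-q(n)+e_\ell(n)\right)^+,$$
*where the weights satisfy (A1) and $-\gamma-\kappa\Delta(n)\le e_\ell(n)\le\gamma$. Put*
$$\hat g(n)=\max\left(\{q(0)\}\cup\{g_\ell(j):\ell\in J,\ j\le n\}\right).$$
*Then $\Delta(n)\le9\kappa^3\gamma$ for $n<n^*$, and $|q(n)-\hat g(n)|\le9\kappa^3\gamma$ for $n\le n^*$.*

*Proof.* Fix $\ell$ and put $v(n)=g_\ell(n)-q(n)$. Then $v(0)\le0$ and $v(n+1)\le v(n)+\gamma-\Delta(n)$.

Suppose that $n$ is the first index with $v(n)>3\kappa^2\gamma$. Then $n>\kappa$, and $v(j)\ge(2\kappa^2+1)\gamma$ for $n-\kappa\le j<n$. One of these indices $j$ has $\theta_{j,\ell}\ge1/\kappa$. For that index,
$$\kappa\Delta(j)\ge v(j)-\gamma-\kappa\Delta(j),$$
so $\Delta(j)\ge\kappa\gamma$. It follows that $v(n)\le v(n-\kappa)$, a contradiction.

Thus $g_\ell(n)-q(n)\le3\kappa^2\gamma$ for all $\ell$ and $n$. This gives $\Delta(n)\le8\kappa^3\gamma$. Since $q$ is nondecreasing, it also gives $q(n)\ge\hat g(n)-3\kappa^2\gamma$.

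If $q(n)=q(0)$, then $q(n)\le\hat g(n)$. Otherwise, let $j<n$ be the last index with $\Delta(j)>0$. Then $q(j)<g_\ell(j)+\gamma$ for some $\ell$, and hence $q(n)=q(j)+\Delta(j)\le\hat g(n)+9\kappa^3\gamma$. □

## 3. Main Results

We now turn the network into a system of linear inequalities.

**Algorithm 1.** Given a formula (4) and an integer $\kappa\ge2$, construct the network of Lemma 4, with its numbers $N$, $T$, and $c$. Set
$$B=20c\kappa^4,\qquad\delta=\frac1{12B^N},\qquad M=\frac{8cN\kappa^2TB^N}{\delta}.\tag{14}$$
Choose a rational $\sigma$ with $0<\sigma\le\delta/(10\kappa^2T)$, taking equality unless stated otherwise. For $x=(\zeta,\xi_0,\dots,\xi_N)\in\mathbb R^{N+2}$, write $y_i(x)=\xi_i/M^{N-i}$. Output the system
$$\pm\zeta+\sigma\left(M^NT-\xi_0\right)\le0,\tag{15}$$
$$M^{N-i}\left(\ell(y(x))-y_i(x)\right)\le0,\qquad1\le i\le N,\quad\ell\in J_i.\tag{16}$$
The starting point $x_0(\omega)$ is given by $\zeta=0$ and $y=y^0(\omega)$.

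The algorithm runs in time polynomial in the size of $\Phi$, in $\log\kappa$, and in the bit length of $\sigma$. The system does not depend on $\omega$, and its number $m$ of rows does not depend on $\kappa$ or $\sigma$. The starting point is affine in $\omega$.

**Theorem 1.** *The system (15)–(16) is a consistent system of the form (7). For every $\omega\in\{0,1\}^h$ and every $\kappa$-admissible sequence starting at $x_0(\omega)$, the last coordinate of the limit differs from $\Phi(\omega)$ by at most $1/4$.*

*Proof.* Let $\mathbf e_\zeta,\mathbf e_0,\dots,\mathbf e_N$ be the coordinate vectors, and let $\ell^{(j)}$ be the coefficient of $y_j$ in $\ell$. The rows of the system are
$$a_\pm=\pm\mathbf e_\zeta-\sigma\mathbf e_0,\qquad a_{i,\ell}=-\mathbf e_i+\sum_{j<i}\ell^{(j)}M^{j-i}\mathbf e_j.\tag{17}$$
Their norms lie in $[1,2]$, because $\sigma\le1$ and $M\ge2c$. The point with $\zeta=0$ and $y=Y(T)$ is feasible, so
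$$\operatorname{dist}(x_0,S)\le\sum_{i=0}^NM^{N-i}c^iT\le2M^NT.\tag{18}$$
The rest of the proof has four steps.

Firstly, we separate the direct pushes on each variable from the reactions of later gates. With the multipliers of (8), define
$$\Delta_0(n)=\sigma M^{-N}(\lambda_{n,+}+\lambda_{n,-}),\qquad\Delta_i(n)=M^{i-N}\sum_{\ell\in J_i}\lambda_{n,(i,\ell)}\quad(i\ge1),$$
and put $q_i(n)=y_i^0+\sum_{n'<n}\Delta_i(n')$ for $0\le i\le N$. Each $q_i$ is nondecreasing.

By (17), a step along the row $(i,\ell)$ that increases $y_i$ by an amount $\vartheta$ changes $y_j$, for $j<i$, by $-\ell^{(j)}M^{-2(i-j)}\vartheta$. Fix a horizon $n^*$ and set
$$E=\kappa cM^{-2}\sum_{i=1}^N\left(q_i(n^*)-y_i^0\right),\qquad\delta'=\max\{\delta,E\}.\tag{19}$$
Summing the reactions, we obtain
$$|y_j(x_n)-q_j(n)|\le E,\qquad n\le n^*.\tag{20}$$
In the same way, (A2) gives
$$-E\le y_j(w_{n,r})-q_j(n)\le E+\kappa\Delta_j(n),\qquad n<n^*.\tag{21}$$

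Secondly, we show that the clock $q_0$ moves slowly. By (A3) and (18), the coordinates $\zeta$ and $\xi_0$ of all the points $x_n$ and $w_{n,r}$ have absolute value at most $2\kappa M^NT$. At these points, each inequality in (15) is therefore violated by at most $5\kappa M^NT$. Since the weights are at most $\kappa$, it follows that
$$\Delta_0(n)\le10\sigma\kappa^2T\le\delta.\tag{22}$$
Also, (20) yields
$$q_0(n^*)\le2\kappa T+\delta'.\tag{23}$$

Thirdly, we prove by induction on $i$ that
$$\Delta_i(n)\le B^i\delta'\quad(n<n^*),\qquad|q_i(n)-Y_i(q_0(n))|\le B^i\delta'\quad(n\le n^*).\tag{24}$$
For $i=0$, this follows from (22). Let $i\ge1$ and put
$$g_\ell(n)=\ell(q(n))\quad(\ell\in J_i),\qquad\gamma=2c\kappa B^{i-1}\delta'.$$
Then $g_\ell(0)\le q_i(0)$, and the induction hypothesis gives $|g_\ell(n+1)-g_\ell(n)|\le\gamma$.

For $w=w_{n,(i,\ell)}$, define $e_\ell(n)$ by
$$\ell(y(w))-y_i(w)=g_\ell(n)-q_i(n)+e_\ell(n).$$
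By (21), the induction hypothesis, and the inequality
$$c\kappa B^{i-1}\delta'+(c+1)E\le\gamma,$$
we have $-\gamma-\kappa\Delta_i(n)\le e_\ell(n)\le\gamma$. By (8) and (16), Lemma 5 applies to $q_i$. It bounds both $\Delta_i(n)$ and $|q_i(n)-\hat g(n)|$ by $18c\kappa^4B^{i-1}\delta'$.

We compare $\hat g(n)$ with $Y_i(q_0(n))$. Replacing each $\ell(q(j))$ by $\ell(Y(q_0(j)))$ changes the maximum by at most $cB^{i-1}\delta'$. The function $\ell(Y(\cdot))$ is $c^i$-Lipschitz, and the times $q_0(j)$ start at $0$ and have gaps at most $\delta$. So passing from these times to the whole interval $[0,q_0(n)]$ changes the maximum by at most $c^i\delta$. Altogether,
$$|q_i(n)-Y_i(q_0(n))|\le(18c\kappa^4+2c)B^{i-1}\delta'\le B^i\delta',$$
which proves (24).

Lastly, we bound the reactions and pass to the limit. From (23), (24), and the Lipschitz bound for $Y_i$, we get
$$q_i(n^*)-y_i^0\le c^iq_0(n^*)+B^i\delta'\le B^N(2\kappa T+2\delta')\le4\kappa TB^N\frac{\delta'}{\delta}.$$
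Inserting this in (19) and using (14) gives $E\le\delta'/(2M)<\delta'$. Hence $\delta'=\delta$ for every horizon. By (20) and (24),
$$|y_0(x_n)-q_0(n)|\le\delta,\qquad|y_N(x_n)-Y_N(q_0(n))|\le2B^N\delta\qquad\text{for all }n.$$

The limit $x_\infty$ satisfies both inequalities in (15), so $y_0(x_\infty)\ge T$. Consequently, $\liminf_nq_0(n)\ge T-\delta$. By (11) and the Lipschitz bound for $Y_N$,
$$|y_N(x_\infty)-\Phi(\omega)|\le2B^N\delta+c^N\delta\le\frac14.$$
Since $y_N=\xi_N$ is the last coordinate, the proof is complete. □

**Theorem 2.** *For consistent rational polyhedral data, the limit of (2) can be computed within $\varepsilon$ in space polynomial in the input size and $\log(1/\varepsilon)$. The limit problem for (2) is PSPACE-complete. It remains so in each of the following cases:*

1. *$C=\mathbb R^d$, $Q=\{y:y\le b\}$, and $\mu\le1/\|A\|^2$, so that (2) is gradient descent on $\frac12\|(Ax-b)^+\|^2$;*
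2. *$A=I$, $\mu=1$, $C$ is a linear subspace, and $Q$ is a product of half-spaces, so that (2) is the method of alternating projections.*

*Proof.* Let $\Phi$ have no free variables, and run Algorithm 1 with $\kappa=4m$. This choice is legitimate because $m$ depends only on $\Phi$. We have $\|A\|^2\le4m$.

With $\mu=1/\kappa$, the CQ iterates satisfy Lemma 3(1) with $\theta_{n,r}=\mu$. Theorem 1 and Lemma 1(1) give hardness in case 1.

Cimmino's iteration $x_{n+1}=\frac1m\sum_rP_rx_n$ also satisfies Lemma 3(1), with $\theta_{n,r}=1/(m\|a_r\|^2)$. As in Pierra [24], let $C$ be the diagonal of $(\mathbb R^d)^m$, and let $Q$ be the product of the $m$ half-spaces. Starting from $(x_0,\dots,x_0)$, every block of the iterates of $P_CP_Q$ follows Cimmino's iteration. This gives hardness in case 2.

For the upper bound, consider an arbitrary instance. The rational matrix $2I-\mu A^TA$ is positive definite, its eigenvalues are at most $2$, and its determinant is at least $2^{-\rm poly}$. Hence $\mu(2-\mu\|A\|^2)\ge2^{-\rm poly}$. By Lemma 1(3), $\operatorname{dist}(x,S)^2\le2^{\rm poly}f(x)$ for $x\in C$.

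Since $x_n\in C$ for $n\ge1$, inequality (5) now shows that each subsequent step multiplies $\operatorname{dist}(x_n,S)$ by at most $1-2^{-\rm poly}$. It also shows that $\|x_n-x_\infty\|\le2\operatorname{dist}(x_n,S)$. Thus
$$\|x_n-x_\infty\|\le2\left(1-2^{-\rm poly}\right)^{n-1}\operatorname{dist}(x_0,S),\qquad n\ge1.\tag{25}$$

As $\operatorname{dist}(x_0,S)\le2^{\rm poly}$, the error is at most $\varepsilon/2$ at an index $n^*$ whose bit length is polynomial in the input size and $\log(1/\varepsilon)$. Perform $n^*$ steps, evaluating $G$ by Lemma 1(2) and rounding after each step with error at most $\varepsilon/(2n^*)$. Since $G$ is nonexpansive, the accumulated error is at most $\varepsilon/2$. Only a counter and the current rounded point need to be retained between steps, and both have polynomial bit length. □

**Corollary 1.** *For consistent rational systems of linear inequalities, the limit problem is PSPACE-hard for each of the following methods:*

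1. *Cimmino's method;*
2. *the cyclic relaxation method $x_{n+1}=x_n+\lambda(P_{r(n)}x_n-x_n)$, where $r(n)$ runs cyclically through $1,\dots,m$, for any fixed $\lambda\in(0,2)$;*
3. *the iteration of the W-mapping in Lemma 3(2), for any fixed $\eta\in(0,1)$.*

*Proof.* Apply Lemma 3 and Theorem 1 with, respectively,
$$\kappa=4m,\qquad\kappa\ge\max\{m,\,4/\lambda,\,1/(2-\lambda)\},\qquad\kappa\ge4\eta^{-m}.$$
In each case, $\kappa$ can be chosen with $\log\kappa=O(m)$. □

We return to the viscosity scheme (3).

**Theorem 3.** *Fix $p>0$. Consider (3) for consistent rational polyhedral data, with $\psi\equiv u$, a constant stepsize $\tau\in(0,2/(1+\|A\|^2))$, and $\alpha_n=(n+2)^{-p}$.*

1. *If $p\le1$, the limit can be computed exactly in polynomial time.*
2. *If $p>1$, the limit problem is PSPACE-hard, already on instances with $C=\mathbb R^d$ and $u=x_0$, for which the iterates converge.*

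*Proof.* If $p\le1$, the limit is $P_Su$ by [6, Corollary 1], and Lemma 1(2) applies.

Let $p>1$. Fix an integer $\nu\ge1$ with $1/\nu<p-1$, and an integer
$$\Gamma\ge\sum_{n\ge0}(n+2)^{1/\nu-p}.$$
Both depend only on $p$. Given $\Phi$ without free variables, run Algorithm 1 with $\kappa=4m+1$. Put $D=4M^NT$, and choose
$$\sigma=\min\left\{\frac{\delta}{10\kappa^2T},\ (12\Gamma D)^{-\nu}\right\}.$$
This number has polynomial bit length. Take $C=\mathbb R^d$, $u=x_0$, and $\tau=\mu=1/\kappa$. Then $W_n=I$, and (3) becomes
$$x'_{n+1}=\alpha_nx_0+(1-\alpha_n)Gx'_n,\qquad x'_0=x_0.$$

All the points $x'_n$ and $Gx'_n$ lie within $\operatorname{dist}(x_0,S)$ of $P_Sx_0$. By (18), $\|x'_{n+1}-Gx'_n\|\le\alpha_nD$, and therefore
$$\|x'_{n+j}-G^jx'_n\|\le D\sum_{i\ge n}\alpha_i.$$
For each $n$, the sequence $G^jx'_n$ converges as $j\to\infty$. Hence $\{x'_n\}$ is a Cauchy sequence.

Let $x_n=G^nx_0$. At $x_0$, only the two inequalities (15) are violated, each by $\sigma M^NT$. So $\|Gx_0-x_0\|\le\sigma D$. Nonexpansiveness and (18) then give
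$$\|x_{n+1}-x_0\|\le D\min\{1,(n+1)\sigma\}\le D\left((n+1)\sigma\right)^{1/\nu}.$$
Moreover,
$$\|x'_{n+1}-x_{n+1}\|\le\|x'_n-x_n\|+\alpha_n\|x_{n+1}-x_0\|.$$
Summing, we obtain $\|x'_n-x_n\|\le\Gamma D\sigma^{1/\nu}\le1/12$ for all $n$. By Theorem 1, the last coordinate of $\lim x'_n$ is within $1/4+1/12=1/3$ of the value of $\Phi$. □

In these instances, $\operatorname{dist}(x_0,S)$ is exponentially large, so the constant gap in Definition 1 is a very small relative error. We finish by showing that a moderate relative error can be reached efficiently, by replacing long blocks of CQ steps with single proximal steps.

**Algorithm 2.** Let $0<\varepsilon<1$ and $R=\operatorname{dist}(x_0,S)$. If $R=0$, return $x_0$. Otherwise, use (25) to choose $n^*\le2^{\rm poly}\log(6/\varepsilon)$ such that $\|x_n-x_\infty\|\le\varepsilon R/3$ for all $n\ge n^*$. Set $\nu=\lceil9/\varepsilon^2\rceil$, $n_0=\nu$, and $v_0=G^\nu x_0$. While $n_j<n^*$, compute
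$$\begin{aligned}n_{j+1}&=n_j+\lfloor n_j/\nu\rfloor,\qquad\tau_j=\mu(n_{j+1}-n_j),\\v_{j+1}&=\arg\min_{v\in C}\left\{\tau_jf(v)+\tfrac12\|v-v_j\|^2\right\}.\end{aligned}\tag{26}$$
Return the last point $v_j$.

**Theorem 4.** *For consistent rational polyhedral data with $\mu\le1/\|A\|^2$, Algorithm 2, implemented with rounding, computes the limit of (2) within $\varepsilon\operatorname{dist}(x_0,S)$ in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* We first assume exact arithmetic. By (6), the sequences $\{f(x_n)\}_{n\ge1}$ and $\{f(v_j)\}$ are nonincreasing. Summing (6) with $v=v_j$ over the CQ steps from $n_j$ to $n_{j+1}$ gives
$$\|x_{n_{j+1}}-v_j\|^2\le\|x_{n_j}-v_j\|^2-2\tau_j\left(f(x_{n_{j+1}})-f(v_j)\right).$$
Applying (6) to the step (26), with $v=x_{n_{j+1}}$, gives
$$\|v_{j+1}-x_{n_{j+1}}\|^2\le\|v_j-x_{n_{j+1}}\|^2-2\tau_j\left(f(v_{j+1})-f(x_{n_{j+1}})\right).$$
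Add these inequalities and sum over $j<K$, where $K$ is the final index. Since $v_0=x_{n_0}$ and $\tau_j\le\mu n_j/\nu$, summation by parts yields
$$\begin{aligned}\|v_K-x_{n_K}\|^2&\le\frac2\nu\sum_{j<K}\mu n_j\left(f(v_j)-f(v_{j+1})\right)\\&\le\frac2\nu\Big(\mu n_0f(v_0)+\sum_{j<K}\tau_jf(v_{j+1})\Big).\end{aligned}\tag{27}$$

Now use (6) with $v=z=P_Sx_0$, first for the initial CQ steps and then for the proximal steps. We obtain
$$2\mu n_0f(v_0)\le R^2-\|v_0-z\|^2,\qquad2\sum_{j<K}\tau_jf(v_{j+1})\le\|v_0-z\|^2.$$
So the right-hand side of (27) is at most $R^2/\nu$, and $\|v_K-x_\infty\|\le2\varepsilon R/3$.

Since $n_{j+1}\ge(1+1/(2\nu))n_j$, we have $K=O(\nu\log(2n^*))$. Each step (26) is a convex quadratic program: minimize
$$\tfrac12\tau_j\|Av-y\|^2+\tfrac12\|v-v_j\|^2\qquad\text{over }(v,y)\in C\times Q.$$
By Lemma 1(2), $R^2$ is a computable rational number of polynomial bit length. Round after each of the $\nu+K$ steps with error at most $\varepsilon R/(3(\nu+K))$. All bit lengths then remain polynomial. Every step is nonexpansive, so the additional error is at most $\varepsilon R/3$. □

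**Remark 1.** Theorem 2 excludes tractable variational descriptions of the CQ limit. For example, suppose that one could construct from the data, in polynomial time, a convex quadratic program whose solution lies within $1/10$ of that limit. Then P = PSPACE. The viscosity limit $P_Su$ has exactly such a description.

**Remark 2.** The hard systems have growing dimension and entries of polynomial bit length, and they are very ill conditioned. Theorem 1 allows the weights to be chosen adaptively, but only within the bounds (A1). We make no claim about uncapped Polyak stepsizes, such as those of [5], or about controls that can postpone a violated constraint indefinitely.
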